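\documentclass[11pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Syn}{\widehat{P}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\fs}{f^*}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\expit}{expit}
\newcommand{\head}[1]{\par\vspace{3pt}\noindent\textbf{#1:}}

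\begin{document}

\begin{center}
{\bf\LARGE The Optimal Cost of Transfer\\[0.15cm] for Classification Imbalance}

\vspace{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Xia and Klusowski bounded the excess risk of a classifier trained with synthetic minority samples by an oracle rate plus a cost of transfer. Their cost is the total variation error of the generator or, for fast rates, its $\chi^2$ error together with a complexity of the synthetic distribution. We determine the best possible cost, up to constants. It is an explicit divergence $D_\ell$ built from the modulus of continuity of the loss. It lies between squared Hellinger distance and total variation, and is equivalent to the former for the Brier loss and the clipped cross-entropy. For every bounded proper loss, function class and data-dependent generator, we bound the excess risk by $D_\ell$ plus a localized oracle rate that involves only the target distribution. This strengthens both earlier theorems. Conversely, under a mild condition on the loss, no learning procedure admits a guarantee with a divergence of smaller order at any pair of distributions. A local version of the cost removes this condition.
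\end{abstract}

\section{Introduction}

When one class is rare, a standard remedy is to fit a generator to that class and sample from it until the training set is balanced. The generator is never exact, and its errors are passed on to the classifier. Xia and Klusowski~\cite{XK} call the resulting loss of accuracy the \emph{cost of transfer}, and their main theorem bounds it by the total variation distance between the generator and the minority distribution. Such a bound tells a practitioner how accurate the generator has to be, and in what sense. It is therefore important to know whether total variation is the right measure.

We show that for the usual losses it is not. A proper loss is stationary at the true class probability, so a small relative error in the generator's density has only a higher-order effect on the risk. The size of this effect is set by the modulus of continuity of the loss. This leads to one divergence for each loss. We prove that rebalancing pays at most this divergence, and that no procedure can be guaranteed to pay less.

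\section{Background}\label{sec:background}

\subsection{Problem setting}

Let $P_0$ and $P_1$ be the majority and minority distributions on a standard Borel space $\cX$. The observations $Z_i=(X_i,Y_i)$, $i\in[n]$, are independent, and $X_i\sim P_y$ given $Y_i=y$. We write $n_y$ for the number of labels equal to $y$. The labels may have any marginal laws. In particular, our results apply both to an i.i.d.\ sample and conditionally on its labels.

Under the balanced target distribution $Q$, the label is a fair coin and $X\sim P_y$ given $Y=y$. Thus $Q_X=(P_0+P_1)/2$. Fix a version of $\fs(x)=Q(Y=1\mid X=x)$. For a loss $\ell:\{0,1\}\times[0,1]\to\RR$ and a predictor $f:\cX\to[0,1]$, the excess loss and the excess risk are
\[
g_f(x,y):=\ell(y,f(x))-\ell(y,\fs(x)),\qquad \cE(f):=\EE_Q[g_f(X,Y)].
\]
A \emph{generator} is a distribution $\Syn$ on $\cX$. It may depend in any measurable way on the observations and on outside information.

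\subsection{Total variation and Hellinger distance}

To preview the results, take a Lipschitz, strongly convex proper loss, a class containing $\fs$, and an augmented sample of size $M$ that is exactly balanced. Apart from constants and deviation terms, Theorems~1 and~2 of~\cite{XK} give
\[
\cE(\fhat)\lesssim \cR_M(Q)+\TV(\Syn,P_1),\qquad
\|\fhat-\fs\|_{Q_X}^2\lesssim \omega_M^2(Q_X)+\omega_M^2(\Syn)+\chi^2(\Syn;P_1),
\]
where $\cR_M$ is a Rademacher complexity and $\omega_M$ is a critical radius. In the same setting we obtain
\[
\|\fhat-\fs\|_{Q_X}^2\lesssim\cE(\fhat)\lesssim \omega_M^2(Q_X)+H^2(\Syn,P_1).
\]
The squared Hellinger distance satisfies $H^2\le\min\{2\,\TV,\chi^2\}$ and can be much smaller than both. For example, let $P_1$ be uniform on $[0,1]$. Let $\Syn$ have density $(1-\epsilon^2)(1\pm\epsilon)$ on the two halves of $[0,1]$ and density $\epsilon^2$ on $(1,2]$. Then $\TV\asymp\epsilon$ and $\chi^2=\infty$, whereas $H^2\asymp\epsilon^2$.

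\subsection{Related work}

The closest work is~\cite{XK}, whose formulation and algorithm we adopt. Ahmad et al.~\cite{AKPS} prove slow rates for SMOTE and kernel oversampling. Qi, Dai and Zhu~\cite{QDZ}, building on Tian and Shen~\cite{TS}, measure generator error in Wasserstein distance. The papers~\cite{MLZ,MZZ} treat smooth parametric models. Fast rates for reweighting, without synthetic data, appear in~\cite{APS}. Section~\ref{sec:comparison} compares the results on synthetic data with ours.

Transfer bounds in Kullback--Leibler and other $f$-divergences, including fast rates, have been developed in~\cite{WMAZ,WM}. It is also well known that a change of measure costs only $H^2$ if a constant factor may be lost; see, for instance,~\cite{FKQR}. Our Lemma~\ref{lem:bias} is a loss-dependent inequality of this kind.

We use the canonical link of a proper loss~\cite{RW10}. The classical correspondence between losses and $f$-divergences~\cite{RW11} concerns the separation of the two classes and gives a different divergence from ours. For Lipschitz proper losses, regret is known to control squared loss increments (see~\cite[Section~4]{Oko}), and Lemma~\ref{lem:tilt} plays this role for all bounded proper losses. Localization by rescaling comes from~\cite{BBM}. The last step of our lower bound is Assouad's argument~\cite{Tsy}.

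\subsection{Our contributions}

\begin{itemize}
\item \textbf{A smaller cost of transfer.} Theorem~\ref{thm:upper} replaces total variation in the main theorem of~\cite{XK} by $D_\ell$. It also localizes the oracle term, reduces the mixture bias, and allows misspecified classes.
\item \textbf{Fast rates with target-only complexity.} Corollary~\ref{cor:fast} replaces $\chi^2$ by $H^2$ in the second theorem of~\cite{XK}. The term $\omega_M(\Syn)$ and the absolute continuity assumption both disappear.
\item \textbf{Optimality at every pair of distributions.} Theorem~\ref{thm:lower} and Corollary~\ref{cor:smallest} show that $D_\ell$ is, up to constants, the smallest divergence that any procedure can attain. They need a mild condition on the loss near $0$ and $1$. Theorem~\ref{thm:local} gives a local cost that is optimal without it.
\item \textbf{Minimax rates.} Corollary~\ref{cor:minimax} gives the minimax excess risk over finite classes in terms of both sample sizes and the accuracy of the generator.
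\end{itemize}

\subsection{Paper organization and notation}

\head{Paper organization} Section~\ref{sec:rebalancing} contains the upper bounds and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:examples} gives examples and comparisons, and Section~\ref{sec:discussion} discusses limitations. The proofs are in Section~\ref{sec:proofs}.

\head{Notation} We write $Pg=\int g\,dP$, $\|g\|_P^2=Pg^2$, $\logit u=\log\frac{u}{1-u}$ and $\expit=\logit^{-1}$. For laws with densities $p,p'$ relative to a common measure,
\[
\TV=\tfrac12\int|p-p'|,\qquad H^2=\int(\sqrt p-\sqrt{p'})^2,\qquad \Delta=\int\frac{(p-p')^2}{p+p'},
\]
with $0/0=0$. Recall that $H^2\le\Delta\le2H^2$ and $\TV\le H$. The $\varepsilon_i$ are independent Rademacher signs. Constants hidden by $\lesssim$ in formal statements are universal, while $c_\ell,C_\ell>0$ depend only on the loss. As usual, we assume that suprema over function classes can be taken over countable subclasses.

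\section{Rebalancing approaches}\label{sec:rebalancing}

We study Algorithm~1 of~\cite{XK} without modification. Fix an integer $J\ge0$ and put $M=n+J$. When we condition on the labels, $J$ may depend on them. Given the data and $\Syn$, draw $\widetilde X_1,\dots,\widetilde X_J$ independently from $\Syn$, and let $\fhat$ minimize the loss on the augmented sample over a class $\cF$. Equivalently, $\fhat$ minimizes
\[
\widehat\cE(f):=\frac1M\Big\{\sum_{i=1}^n g_f(Z_i)+\sum_{j=1}^J g_f(\widetilde X_j,1)\Big\}.
\]

Throughout, the loss is bounded and proper. Let $S(u):=\ell(0,u)-\ell(1,u)$ be its canonical link. Properness says that the regret of predicting $v$ for a $\mathrm{Ber}(u)$ label is nonnegative:
\begin{equation}\label{eq:reg}
\reg(u,v):=\ell(1,v)-\ell(1,u)+(1-u)\{S(v)-S(u)\}\ge0 .
\end{equation}
Note that $\cE(f)=\int\reg(\fs,f)\,dQ_X$. Applying~\eqref{eq:reg} in both directions gives, for $u<v$,
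\begin{equation}\label{eq:sandwich}
(1-v)\{S(v)-S(u)\}\le\ell(1,u)-\ell(1,v)\le(1-u)\{S(v)-S(u)\}.
\end{equation}
Hence $S$ and $\ell(0,\cdot)$ are nondecreasing, $\ell(1,\cdot)$ is nonincreasing, and
\[
|\ell(y,v)-\ell(y,u)|\le|S(v)-S(u)|\le b:=S(1)-S(0).
\]
We exclude the trivial case in which $S$ is constant on $(0,1)$. Definition~\eqref{eq:reg} also gives
\begin{equation}\label{eq:three}
\reg(u,v)-\reg(u,a)=\reg(a,v)+(a-u)\{S(v)-S(a)\}.
\end{equation}

An unbounded loss such as the cross-entropy is covered when predictions are confined to a closed interval on which it is bounded, as in~\cite{XK}. We then clip the argument of the loss to that interval. The clipped loss is proper, by~\eqref{eq:three} with $a$ the point of the interval nearest to $u$. Clipping changes nothing when $\fs\in\cF$.

\subsection{Some intuition}

Let $p$ and $q$ be the densities of $P_1$ and $\Syn$, and suppose that their relative difference at $x$ is a small number $h$. Training on $q$ moves the optimal log-odds at $x$ by about $h$. The true and the perturbed objectives disagree about the value of this move by $|p-q|$ times the resulting change in the loss. The total variation bound takes that change to be of order $b$. In fact it is of order at most
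\[
m(h):=\sup_{\theta\in\RR}\big\{S(\expit(\theta+h))-S(\expit\theta)\big\}.
\]
This suggests the definitions
\begin{equation}\label{eq:D}
\phi(h):=h\,m(h)+bh^2,\qquad
D_\ell(P',P):=\int(p+p')\,\phi\Big(\frac{|p-p'|}{p+p'}\Big).
\end{equation}
The quadratic term accounts for points at which the relative error is not small.

The function $m$ is nondecreasing, subadditive and at most $b$. Thus $m(kh)\le k\,m(h)$ and $\phi(kh)\le k^2\phi(h)$ for integers $k\ge1$, and
\begin{equation}\label{eq:between}
bH^2\le b\Delta\le D_\ell\le4b\,\TV .
\end{equation}
If both partial losses $\ell(y,\cdot)$ are $L$-Lipschitz, then $m(h)\le Lh/2$ and $b\le2L$, so
\begin{equation}\label{eq:lip}
\phi(h)\le\tfrac52Lh^2,\qquad D_\ell\le5LH^2 .
\end{equation}

\subsection{Excess risk bounds}

Our oracle term is the usual localized bound for $M$ independent draws $Z_i'\sim Q$. For $\delta\in(0,1)$ and $r>0$, put $t=\log(3/\delta)$ and define
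\begin{gather*}
\cG_r:=\Big\{\frac{r}{\max\{r,\cE(f)\}}\,g_f:\ f\in\cF\Big\},\\
U(r):=\EE\sup_{g\in\cG_r}\Big|\frac1M\sum_{i=1}^M\varepsilon_ig(Z_i')\Big|
+\sup_{g\in\cG_r}\|g\|_Q\sqrt{\frac tM}+\frac{bt}M,\qquad
r_M(\delta):=\inf\Big\{r>0:U(r)\le\frac r{128}\Big\}.
\end{gather*}
Since $U$ is bounded and at least $bt/M$, we have $0<r_M(\delta)<\infty$. Finally, let
\[
\beta:=\frac1M\sum_{i=1}^n\Pr(Y_i=0)-\frac12 .
\]
For i.i.d.\ data with majority probability $\pi_0$, this equals $n\pi_0/M-1/2$. It vanishes if we condition on the labels and take $J=n_0-n_1$.

\begin{theorem}\label{thm:upper}
There is a universal constant $C$ with the following property. For any bounded proper loss, class $\cF$, generator $\Syn$ and $\delta\in(0,1)$, set
\[
\Gamma:=r_M(\delta)+C\Big\{\frac JM\,D_\ell(\Syn,P_1)+\phi(|\beta|)\Big\}.
\]
Then, with probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
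|\widehat\cE(f)-\cE(f)|\le\tfrac12\cE(f)+\Gamma\qquad\text{for all }f\in\cF,
\end{equation}
and consequently
\[
\cE(\fhat)\le3\inf_{f\in\cF}\cE(f)+4\Gamma .
\]
\end{theorem}

\noindent The proof is in Section~\ref{sec:proof-upper}. We comment on each term.

\head{Oracle excess risk} The rate $r_M(\delta)$ does not depend on the generator. The class may be arbitrarily complex on regions that $\Syn$ visits and $Q$ does not.

\head{Cost of transfer} By~\eqref{eq:between}, the cost is never of larger order than $b\,\TV$. By~\eqref{eq:lip}, it has order $H^2$ for a Lipschitz loss. No curvature or margin condition is used.

\head{Mixture bias} We always have $\phi(|\beta|)\le2b|\beta|$, which is the order of the corresponding term in~\cite{XK}. For Lipschitz losses the term is quadratic in $\beta$.

\subsection{Localization bounds}

We now express $r_M(\delta)$ through the complexities used in~\cite{XK}. With $(X_i',Y_i')=Z_i'$, these are
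\begin{gather*}
\cR_M(Q):=\EE\sup_{f\in\cF}\Big|\frac1M\sum_{i=1}^M\varepsilon_i\ell(Y_i',f(X_i'))\Big|,\\
\cR_M(s;Q_X):=\EE\sup_{f\in\cF:\ \|f-\fs\|_{Q_X}\le s}\Big|\frac1M\sum_{i=1}^M\varepsilon_i(f-\fs)(X_i')\Big|,
\end{gather*}
and $\omega_M(Q_X):=\inf\{s>0:\cR_M(s;Q_X)\le s^2\}$.

\begin{proposition}\label{prop:oracle}
The oracle rate satisfies the following bounds.
\begin{enumerate}
\item[(a)] If $\fs\in\cF$, then $r_M(\delta)\lesssim\cR_M(Q)+b\sqrt{t/M}+bt/M$.
\item[(b)] Suppose that $\fs\in\cF$, the loss is $L$-Lipschitz, $\cE(f)\ge\frac\gamma2\|f-\fs\|_{Q_X}^2$ on $\cF$, and $\cR_M(s;Q_X)/s$ is nonincreasing in $s$. Then
$r_M(\delta)\lesssim(L^2/\gamma+L)\{\omega_M^2(Q_X)+t/M\}$.
\item[(c)] If $\cF$ is finite, then $r_M(\delta)\lesssim\phi\big(\sqrt{\log(6|\cF|/\delta)/M}\big)$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Section~\ref{sec:proof-oracle}. Since $\cE\le b$, part (a) and~\eqref{eq:between} show that Theorem~\ref{thm:upper} implies \cite[Theorem~1]{XK} up to universal constants. The monotonicity in part (b) holds when $\cF$ is star-shaped about $\fs$, and it is also used in the proof of \cite[Theorem~2]{XK}. Combining part (b) with Theorem~\ref{thm:upper} and~\eqref{eq:lip} strengthens that theorem as follows.

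\begin{corollary}\label{cor:fast}
Under the conditions of Proposition~\ref{prop:oracle}(b), for any generator and with probability at least $1-\delta$,
\[
\|\fhat-\fs\|_{Q_X}\lesssim\Big(1+\frac L\gamma\Big)\Big\{\omega_M(Q_X)+\sqrt{\frac tM}\Big\}
+\sqrt{\frac L\gamma}\,\big\{H(\Syn,P_1)+|\beta|\big\}.
\]
\end{corollary}

\section{Lower bounds}\label{sec:lower}

\subsection{The smallest cost of transfer}

Call the loss \emph{tame} if $S\circ\expit$ is Lipschitz on $(-\infty,-T]$ and on $[T,\infty)$ for some $T$. Lipschitz losses, the $0$--$1$ loss, and all losses clipped to a compact subinterval of $(0,1)$ are tame. The next theorem turns an arbitrary pair of distributions into a hard learning problem whose generator is at least as accurate.

\begin{theorem}\label{thm:lower}
Let the loss be tame, let $P,P'$ be any two distributions, and let $n_1,K\ge1$ be integers with $K\ge n_1H^2(P,P')$. There exist a covariate space, a majority distribution, a generator $G$, and minority distributions $P^z$, $z\in\{\pm1\}^K$, with the following properties.
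\begin{enumerate}
\item[(i)] For each $z$, a single Markov kernel sends $P$ to $P^z$ and $P'$ to $G$. Moreover, $D_\ell(G,P^z)\le D_\ell(P',P)$.
\item[(ii)] Let $\cE_z$ be the excess risk when the minority distribution is $P^z$. Every estimator $\fhat$ based on $n_1$ minority samples satisfies
\[
\max_z\ \EE_z\,\cE_z(\fhat)\ge c_\ell\,D_\ell(P',P).
\]
This holds even if the estimator is randomized and knows the majority distribution, $G$, and the family $\{P^z\}$.
\end{enumerate}
\end{theorem}

\noindent The proof is in Section~\ref{sec:proof-lower}. One class of at most $2^K$ functions makes all of these problems realizable.

To state the consequence, call a function $\Cost$ of two distributions a \emph{divergence} if it does not increase when the same Markov kernel is applied to both arguments. All $f$-divergences and R\'enyi divergences qualify, as do increasing functions and minima of them. Call $\Cost$ \emph{attainable} if some procedure, given $\cF$, $\Syn$, and $n_y$ samples from each $P_y$, satisfies
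\[
\limsup_{n_0\to\infty}\ \EE\,\cE(\fhat)\le\Cost(\Syn,P_1)
\]
for every problem with a finite class $\cF\ni\fs$, every fixed generator, and every $n_1\ge1$. This is a weak requirement. It follows from any guarantee of the type in~\cite[Theorem~1]{XK}, because the oracle rate of a finite class tends to zero.

\begin{corollary}\label{cor:smallest}
Some attainable $f$-divergence is at most a universal multiple of $D_\ell$. If the loss is tame, then every attainable divergence satisfies
\[
\Cost(P',P)\ge c_\ell\,D_\ell(P',P)\qquad\text{for all }P,P'.
\]
\end{corollary}

The same function $\phi$ governs the finite-sample problem. Given $\cF$ and a fixed $\Syn$, consider the minimax expected excess risk over all $(P_0,P_1)$ with $\fs\in\cF$ and $D_\ell(\Syn,P_1)\le\tau$. Let $\mathfrak M$ be its supremum over covariate spaces, generators, and classes with $|\cF|\le2^K$.

\begin{corollary}\label{cor:minimax}
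Let the loss be tame, let $n_0\ge n_1\ge1$ and $K\ge1$ be integers, and let $\tau\ge0$. Put $\epsilon_y=\min\{1,\sqrt{K/n_y}\}$. Then
\[
c_\ell\min\{\phi(\epsilon_1),\ \phi(\epsilon_0)+\tau\}\le\mathfrak M\lesssim\min\{\phi(\epsilon_1),\ \phi(\epsilon_0)+\tau\}.
\]
\end{corollary}

\noindent The two entries of the minimum are attained by undersampling and by rebalancing. Both corollaries are proved in Section~\ref{sec:proof-rest}.

\subsection{A local cost for arbitrary losses}

Only the behavior of the loss near $\fs(x)$ matters in our upper bound. For $u\in(0,1)$, let
\[
m_y(u,h):=\sup\{|\ell(y,v)-\ell(y,u)|:\ |\logit v-\logit u|\le h\}\le m(h),
\]
and put $m_y(0,h)=m_y(1,h)=0$. With $p,q$ the densities of $P_1,\Syn$ and $h=|p-q|/(p+q)$, define
\begin{equation}\label{eq:C}
\cC(\Syn;Q):=\int_{\{h\le1/96\}}(p+q)\,h\,m_1(\fs,96h)+b\,\Delta(\Syn,P_1)\ \le\ 96\,D_\ell(\Syn,P_1).
\end{equation}

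\begin{theorem}\label{thm:local}
For every bounded proper loss, tame or not, Theorem~\ref{thm:upper} holds with $\cC(\Syn;Q)$ in place of $D_\ell(\Syn,P_1)$. Every attainable divergence satisfies $\Cost(\Syn,P_1)\ge c_\ell\,\cC(\Syn;Q)$ for all $P_0$, $P_1$ and $\Syn$.
\end{theorem}

\noindent The two assertions are proved in Sections~\ref{sec:proof-upper} and~\ref{sec:proof-rest}.

\section{Concrete instantiations}\label{sec:examples}

\subsection{Guarantees for specific losses}

Every bounded nondecreasing $S$ is the link of a proper loss, namely $\ell(y,u)=(u-y)S(u)-\int_0^uS$. The table lists orders for $h\le1$, with constants that depend on the loss. All four losses are tame, so each cost is optimal.

\begin{center}
\begin{tabular}{lll}
\toprule
Loss & $\phi(h)$ & Cost of transfer\\
\midrule
Brier, or any Lipschitz loss & $h^2$ & $H^2$\\
Cross-entropy clipped to $[\zeta,1-\zeta]$ & $h^2$ & $H^2$\\
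$S(u)=\operatorname{sign}(2u-1)\,|2u-1|^a$, $0<a<1$ & $h^{1+a}$ & $\int|p-q|^{1+a}/(p+q)^a$\\
$0$--$1$ loss & $h$ & $\TV$\\
\bottomrule
\end{tabular}
\end{center}

\head{Cross-entropy} Here $S$ is the clipped logit, so $m(h)\le h$ and $D_\ell\le2\{1+2\log(1/\zeta)\}H^2$. The dependence on $\zeta$ is logarithmic, although the Lipschitz constant of the loss is $1/\zeta$.

\head{Margin conditions} For the $0$--$1$ loss, $m_1(u,h)\le\ind\{|\logit u|\le h\}$. Suppose that $Q_X(|\logit\fs|\le s)=O(s^a)$. Splitting the integral in~\eqref{eq:C} at $h=s$ gives $\cC=O(s^{1+a}+H^2/s+H^2)$. The choice $s=H^{2/(2+a)}$ yields a cost of order $H^{(2+2a)/(2+a)}$.

\subsection{Guarantees for specific generators}

Take a Lipschitz loss, so that the cost has order $H^2(\Syn,P_1)$.

\head{Density estimation} Let $P_1$ have a density $p$ that is supported in the unit ball of $\RR^d$ and has finite $(\alpha,2)$-Sobolev norm, where $0<\alpha\le2$. For a kernel estimate, the cost obtained in~\cite{XK} is $n_1^{-\alpha/(2\alpha+d)}$.

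Let $\widehat p$ use a bounded symmetric probability kernel on the unit ball and a bandwidth $w\le1$, and put $\bar p=\EE\widehat p$. Then $\operatorname{Var}\widehat p(x)=O(\bar p(x)/(n_1w^d))$. Also, Cauchy--Schwarz and Plancherel's identity give $\|\bar p-p\|_1=O(w^\alpha)$. Therefore
\[
\EE H^2(\widehat p,p)\le2\int\frac{\operatorname{Var}\widehat p}{\bar p}+2\|\bar p-p\|_1
=O\Big(\frac1{n_1w^d}+w^\alpha\Big).
\]
Taking $w=n_1^{-1/(\alpha+d)}$ improves the cost to $n_1^{-\alpha/(\alpha+d)}$, with no lower bound on the density.

\head{Diffusion sampling} We have $H^2\le\min\{\mathrm{KL}(P_1\|\Syn),\mathrm{KL}(\Syn\|P_1)\}$. A Kullback--Leibler guarantee for the sampler, in either direction, thus enters our bound linearly. Passing through total variation by Pinsker's inequality gives only its square root.

\subsection{Comparison with previous work}\label{sec:comparison}

\head{The bounds of Xia and Klusowski} The slow rate in~\cite{XK} couples synthetic and true samples, and pays the full range of the loss whenever they differ. The fast rate avoids this payment but needs the complexity of $\cF$ under $\Syn$. We split $\Syn$ into a part dominated by $2P_1$ and a remainder of mass $O(H^2)$. Thinning bounds the complexity of the first part by that of $Q$, and the remainder needs no complexity bound at all. The paper~\cite{XK} gives no lower bound on the cost of transfer.

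\head{Later work} The bound of~\cite{QDZ} assumes a variance condition and a loss that is Lipschitz in the covariates. It is linear in the Wasserstein error and in the mismatch of class proportions, and it includes an estimation rate for the synthetic sample. The parametric bounds of~\cite{MLZ,MZZ} concern ranking, threshold and fairness metrics, with constants that depend on the model. These results use structure in $\cF$ that we do not assume, and they can be sharper when it is present. To our knowledge, the optimal cost for general classes has not been identified before.

\section{Discussion}\label{sec:discussion}

The modulus of continuity of the loss determines how generator error should be measured. Total variation is the right measure for the $0$--$1$ loss, and squared Hellinger distance is the right one for Lipschitz losses. In each case ordinary rebalancing attains the optimal cost.

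Our results have three limitations. The loss must be bounded. The upper and lower bounds match only up to a constant that depends on the loss, and we have not optimized the universal constants. Finally, $D_\ell$ does not become small when a generator such as bootstrapping or SMOTE is singular with respect to $P_1$. By Corollary~\ref{cor:smallest}, no attainable divergence does. Guarantees for those methods must use the function class or the way the generator is built, as in~\cite{XK,AKPS}, and we do not improve them here.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

We prove the bound with $\cC=\cC(\Syn;Q)$ in place of $D_\ell$. By~\eqref{eq:C}, this gives both Theorem~\ref{thm:upper} and the first assertion of Theorem~\ref{thm:local}. We use two lemmas, which are proved in Section~\ref{sec:proof-aux}. The first concerns the mixture
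\[
\widehat Q:=\frac1M\Big\{\sum_{i=1}^n\mathrm{Law}(Z_i)+J\,\Syn\otimes\delta_{1}\Big\},
\]
where $\delta_1$ is the point mass at the label $1$.

\begin{lemma}\label{lem:bias}
For every measurable $f:\cX\to[0,1]$,
\[
|(\widehat Q-Q)g_f|\le\tfrac14\cE(f)+96\,\frac JM\,\cC+128\,\phi(|\beta|).
\]
\end{lemma}

For the second, adjoin to $\cX\times\{0,1\}$ a point $\circ$ at which all functions vanish.

\begin{lemma}\label{lem:thin}
Let $W_1,\dots,W_k$ be independent, with $k\le M$ and $\Pr(W_i\in B)\le4Q(B)$ for all measurable $B\subseteq\cX\times\{0,1\}$. For each $r>0$, with probability at least $1-e^{-t}$,
\[
\sup_{g\in\cG_r}\Big|\frac1M\sum_{i=1}^k\{g(W_i)-\EE g(W_i)\}\Big|\le16\,U(r).
\]
\end{lemma}

The factor $1/\max\{r,\cE(f)\}$ is nonincreasing in $r$, and hence so is $U(r)/r$. Thus $r:=2r_M(\delta)$ satisfies $U(r)\le r/128$.

Let $p,q$ be the densities of $P_1,\Syn$ relative to their sum, and let $A=\{q\le2p\}$. Off $A$ we have $q-p>q/2$ and $(q-p)/(q+p)>1/3$. It follows that
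\begin{equation}\label{eq:badmass}
b\,\Syn(A^c)\le6b\,\Delta(\Syn,P_1)\le6\,\cC .
\end{equation}
Writing $g_f^y=g_f(\cdot,y)$, decompose $\widehat\cE(f)-\cE(f)=T_1+T_2+T_3+(\widehat Q-Q)g_f$, where
\begin{gather*}
T_1=\frac1M\sum_{i=1}^n\{g_f(Z_i)-\EE g_f(Z_i)\},\qquad
T_2=\frac1M\sum_{j=1}^J\{(g_f^1\ind_A)(\widetilde X_j)-\Syn(g_f^1\ind_A)\},\\
T_3=\frac1M\sum_{j=1}^J\{(g_f^1\ind_{A^c})(\widetilde X_j)-\Syn(g_f^1\ind_{A^c})\}.
\end{gather*}

\head{Controlling $T_1$ and $T_2$} The law of each $Z_i$ is at most $2Q$, so Lemma~\ref{lem:thin} applies to $T_1$. For $T_2$, condition on the data and on $\Syn$. Let $W_j=(\widetilde X_j,1)$ if $\widetilde X_j\in A$, and $W_j=\circ$ otherwise. These variables are conditionally independent, and their law off $\circ$ is at most $2P_1\otimes\delta_1\le4Q$. The lemma applies again, since $\cG_r$ is deterministic. Undoing the rescaling, with probability at least $1-2\delta/3$ we have
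\[
|T_1|+|T_2|\le\frac{\max\{r,\cE(f)\}}r\cdot32\,U(r)\le\frac{r+\cE(f)}4\qquad\text{for all }f\in\cF .
\]

\head{Controlling $T_3$} Let $N$ count the synthetic points outside $A$. Under the same conditioning, $\EE e^N\le\exp\{(e-1)J\Syn(A^c)\}$. Hence $N\le2J\Syn(A^c)+t$ with probability at least $1-\delta/3$. On this event,~\eqref{eq:badmass} gives, for all $f$,
\[
|T_3|\le\frac bM\{N+J\Syn(A^c)\}\le18\,\frac JM\,\cC+\frac{bt}M\le18\,\frac JM\,\cC+\frac r{128}.
\]

Adding these bounds to Lemma~\ref{lem:bias}, we obtain, with probability at least $1-\delta$,
\[
|\widehat\cE(f)-\cE(f)|\le\tfrac12\cE(f)+r_M(\delta)+114\,\frac JM\,\cC+128\,\phi(|\beta|)\qquad\text{for all }f\in\cF .
\]
This proves~\eqref{eq:uniform}. On the same event, every $f\in\cF$ satisfies
\[
\cE(\fhat)\le2\widehat\cE(\fhat)+2\Gamma\le2\widehat\cE(f)+2\Gamma\le3\cE(f)+4\Gamma,
\]
which completes the proof.\qed

\subsection{Proof of auxiliary lemmas for Theorem~\ref{thm:upper}}\label{sec:proof-aux}

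We begin with the pointwise inequality through which the modulus of continuity enters.

\begin{lemma}\label{lem:tilt}
Let $u,v\in[0,1]$, $y\in\{0,1\}$ and $s\in[0,\frac12]$. With $u_1=u$ and $u_0=1-u$,
\[
s\,u_y\,|\ell(y,v)-\ell(y,u)|\le\reg(u,v)+s\,u_y\,m_y(u,2s).
\]
\end{lemma}

\begin{proof}
By the symmetry between the labels, take $y=1$. If $u=0$, the left side vanishes. If $u=1$, it equals $s\reg(u,v)$. So let $0<u<1$, and choose $\varsigma\in\{\pm1\}$ with $\varsigma\{\ell(1,v)-\ell(1,u)\}\ge0$. Consider
\begin{align*}
F(a)&:=\reg(u,a)-\varsigma su\{\ell(1,a)-\ell(1,u)\}\\
&\phantom{:}=(1-\varsigma s)u\{\ell(1,a)-\ell(1,u)\}+(1-u)\{\ell(0,a)-\ell(0,u)\}.
\end{align*}
Up to a positive factor and an additive constant, $F(a)$ is the risk of predicting $a$ for a $\mathrm{Ber}(w)$ label, where $\logit w=\logit u+\log(1-\varsigma s)$. Properness gives $F(v)\ge F(w)$. Since $|\log(1\pm s)|\le2s$ and $\reg(u,w)\ge0$, we have $F(w)\ge-su\,m_1(u,2s)$. This is the claim.
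\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:bias}}

We have $dP_1=2\fs dQ_X$ and $dP_0=2(1-\fs)dQ_X$. Integrating Lemma~\ref{lem:tilt} against $2Q_X$ shows that, for any measurable $s:\cX\to[0,\frac12]$,
\begin{equation}\label{eq:integrated}
\int s\,|g_f^y|\,dP_y\le2\cE(f)+\int s\,m_y(\fs,2s)\,dP_y .
\end{equation}
The definition of $\beta$ gives
\[
(\widehat Q-Q)g_f=\frac JM(\Syn-P_1)g_f^1+\beta\,(P_0g_f^0-P_1g_f^1).
\]

For the first term, let $h=|p-q|/(p+q)$ and $B=\{h\le1/96\}$. On $B$ we have $q\le2p$, so $|p-q|\le3hp$. Off $B$ we have $|p-q|\le96(p+q)h^2$. Apply~\eqref{eq:integrated} with $s=48h\ind_B$, and use $|g_f^1|\le b$ off $B$. This yields
\[
|(\Syn-P_1)g_f^1|\le\frac{\cE(f)}8+3\int_Bp\,h\,m_1(\fs,96h)+96b\,\Delta(\Syn,P_1)\le\frac{\cE(f)}8+96\,\cC .
\]

If $|\beta|>1/64$, the second term has absolute value at most $2b|\beta|\le128b\beta^2\le128\phi(|\beta|)$. Otherwise, apply~\eqref{eq:integrated} with $s=64|\beta|/2$ to each class:
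\[
|\beta|\,P_y|g_f^y|\le\frac{\cE(f)}{16}+|\beta|\,m(64|\beta|)\le\frac{\cE(f)}{16}+64\,\phi(|\beta|).
\]
Summing the bounds proves the lemma.\qed

\subsubsection{Proof of Lemma~\ref{lem:thin}}

Let $w_i\le4$ be the density, relative to $Q$, of the law of $W_i$ off $\circ$. Draw independent pairs $(Z_i',B_i)$ with $Z_i'\sim Q$ and $B_i\mid Z_i'\sim\mathrm{Ber}(w_i(Z_i')/4)$. Separately, draw independent $\xi_i\sim\mathrm{Ber}(1/4)$. Replace $Z_i'$ by $\circ$ when $B_i=0$, and replace $W_i$ by $\circ$ when $\xi_i=0$. The two resulting variables have the same law, namely $\frac14w_i\,dQ$ off $\circ$. With suprema over $\cG_r$, it follows that
\begin{align*}
\frac14\,\EE\sup_g\Big|\sum_{i\le k}\varepsilon_ig(W_i)\Big|
&\le\EE\sup_g\Big|\sum_{i\le k}\varepsilon_i\xi_ig(W_i)\Big|\\
&=\EE\sup_g\Big|\sum_{i\le k}\varepsilon_iB_ig(Z_i')\Big|
\le\EE\sup_g\Big|\sum_{i\le M}\varepsilon_ig(Z_i')\Big|.
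\end{align*}
The first inequality is Jensen's inequality over the $\xi_i$. The second is Jensen's inequality over the signs of the added terms.

Let $\Xi=\sup_g|\sum_i\{g(W_i)-\EE g(W_i)\}|$ and $V=\sup_g\sum_i\operatorname{Var}g(W_i)$. By symmetrization and the last display, $\EE\Xi$ is at most $8M$ times the first term of $U(r)$. Also, $V\le4M\sup_g\|g\|_Q^2$.

For independent centered summands bounded by $1$, the inequality of Klein and Rio~\cite[Theorem~1.1]{KR} states that
\[
\Pr(\Xi\ge\EE\Xi+x)\le\exp\Big(-\frac{x^2}{2(2\EE\Xi+V)+3x}\Big).
\]
In that case $\Xi\le2\EE\Xi+\sqrt{2Vt}+4t$ with probability at least $1-e^{-t}$. Our centered summands are bounded by $2b$, so rescaling gives $\Xi\le2\EE\Xi+\sqrt{2Vt}+8bt\le16MU(r)$ with the same probability.\qed

\subsection{Proof of Proposition~\ref{prop:oracle}}\label{sec:proof-oracle}

\head{Part (a)} The weights in $\cG_r$ are at most $1$ and $\fs\in\cF$. Hence $U(r)\le2\cR_M(Q)+b\sqrt{t/M}+bt/M$ for every $r$.

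\head{Part (b)} Write $\omega=\omega_M(Q_X)$. The function $\cR_M(s;Q_X)$ is nondecreasing and $\cR_M(s;Q_X)/s$ is nonincreasing, so $\cR_M(s;Q_X)\le\omega s+\omega^2$ for all $s>0$. Partition $\cF$ into the shells $4^kr\le\max\{r,\cE(f)\}<4^{k+1}r$, $k\ge0$. On shell $k$ the weight is at most $4^{-k}$, and $\|f-\fs\|_{Q_X}\le2^{k+1}\sqrt{2r/\gamma}$. By the Ledoux--Talagrand contraction inequality, the first term of $U(r)$ is at most
\[
\sum_{k\ge0}4^{-k}\cdot2L\big(2^{k+1}\omega\sqrt{2r/\gamma}+\omega^2\big)\le8L\omega\sqrt{2r/\gamma}+3L\omega^2 .
\]
Moreover, $\|g\|_Q^2\le2L^2r/\gamma$ on $\cG_r$, and $b\le2L$. Thus
\[
U(r)\lesssim L\sqrt{r/\gamma}\,\big(\omega+\sqrt{t/M}\big)+L(\omega^2+t/M),
\]
and the claim follows.

\head{Part (c)} Put $\epsilon=\sqrt{\log(6|\cF|/\delta)/M}$ and $\psi=m(\epsilon)+b\epsilon=\phi(\epsilon)/\epsilon$. Fix $u,v,y$, and let $a=|\ell(y,v)-\ell(y,u)|\le b$. Suppose that $a>4\psi$. Then $s=a\epsilon/(8\psi)$ is at most $1/8$, and
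\[
m(2s)\le(1+2s/\epsilon)\,m(\epsilon)\le\psi+a/4\le a/2 .
\]
Lemma~\ref{lem:tilt} gives $su_ya/2\le\reg(u,v)$, that is, $u_ya^2\le16(\psi/\epsilon)\reg(u,v)$. If instead $a\le4\psi$, then $u_ya^2\le16u_y\psi^2$. Summing over $y$ and integrating gives $\|g_f\|_Q^2\le16\psi^2+32(\psi/\epsilon)\cE(f)$. Hence $\sigma:=\sup_{g\in\cG_r}\|g\|_Q$ satisfies
\[
\epsilon^2\sigma^2\le16\phi(\epsilon)^2+32\phi(\epsilon)\,r .
\]
The Bernstein maximal inequality~\cite[Chapter~2]{BLM} bounds the first term of $U(r)$ by
\[
\sigma\sqrt{2\log(2|\cF|)/M}+b\log(2|\cF|)/(3M).
\]
Therefore $U(r)\le3\sigma\epsilon+2\phi(\epsilon)$. This is at most $r/128$ when $r$ is a large enough universal multiple of $\phi(\epsilon)$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Let $\mu=(P+P')/2$, and write $dP=(1+\eta)\,d\mu$, $dP'=(1-\eta)\,d\mu$ and $h=|\eta|\le1$. Then
\[
\int\eta\,d\mu=0,\qquad\int h^2d\mu=\tfrac12\Delta(P,P')\le H^2(P,P'),\qquad D_\ell(P',P)=2\int\phi(h)\,d\mu .
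\]
Let $\lambda(\theta)=\ell(1,\expit\theta)$, a nonincreasing function. The following lemma lets us choose, at each covariate value, the log-odds at which the generator's error takes effect. It does not need tameness, and is proved in Section~\ref{sec:proof-family}.

\begin{lemma}\label{lem:family}
Let $K\ge n_1H^2(P,P')$, and let $\theta:\cX\to\RR$ be measurable with $W:=\int e^{-\theta}d\mu<\infty$. There is a family of problems that satisfies part (i) of Theorem~\ref{thm:lower} and on which every estimator, as in part (ii), has
\[
\max_z\EE_z\,\cE_z(\fhat)\ge\frac{I}{544(1+W)},\qquad
I:=\int h\,\{\lambda(\theta-h/6)-\lambda(\theta+h/6)\}\,d\mu .
\]
\end{lemma}

By~\eqref{eq:sandwich}, $\lambda$ is not constant. Choose $T\ge1$ with $\lambda(-T)>\lambda(T)$. For $0\le s\le1$, let $m_T(s)$ be the supremum of the drop of $\lambda$ over closed intervals of length $s$ in $[-T,T]$. This function is nondecreasing. Subdividing intervals gives, for $s>0$,
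\begin{equation}\label{eq:mT}
m_T(s)\le6\,m_T(s/6),\qquad m_T(s)\ge\frac{\lambda(-T)-\lambda(T)}{\lceil2T/s\rceil}\ge c_\ell\,s .
\end{equation}

For each $j\ge0$, pick an interval of length $2^{-j}/6$ in $[-T,T]$ on which $\lambda$ drops by at least $m_T(2^{-j})/12$. Let $\theta(x)$ be its midpoint when $2^{-j-1}<h(x)\le2^{-j}$, and let $\theta(x)=0$ when $h(x)=0$. The chosen interval lies in $[\theta-h/6,\theta+h/6]$, and $W\le e^T$. Lemma~\ref{lem:family} therefore gives a family with
\begin{equation}\label{eq:central}
\max_z\EE_z\,\cE_z(\fhat)\ge c_\ell\int h\,m_T(h)\,d\mu .
\end{equation}

We now use tameness. Take $T$ so large that $S\circ\expit$ is Lipschitz on $(-\infty,1-T]$ and on $[T-1,\infty)$. An interval of length $s\le1$ lies in one of these half-lines or in $[-T,T]$. In the first case $S\circ\expit$ increases over it by at most $C_\ell s$. In the second case it increases by at most $(1+e^T)m_T(s)$, by~\eqref{eq:sandwich}. Together with~\eqref{eq:mT}, this gives $\phi(s)\le C_\ell\,s\,m_T(s)$ on $[0,1]$. The right side of~\eqref{eq:central} is thus at least $c_\ell D_\ell(P',P)$.\qed

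\subsection{Proof of Lemma~\ref{lem:family}}\label{sec:proof-family}

\head{Construction} Let $\kappa=1/(2+2W)$. The covariate space is $(\cX\times[K])\cup\{\circ\}$. We specify each distribution by its density at $(x,k)$ relative to $\kappa\,\mu\otimes\mathrm{Unif}[K]$, and put its remaining mass at $\circ$:
\[
\text{majority: }e^{-\theta(x)},\qquad P^z:\ 1+z_k\eta(x)/2,\qquad G:\ 1-\eta(x)/2 .
\]
The masses at $\circ$ are $1-\kappa W$, $1-\kappa$ and $1-\kappa$, all at least $1/2$. The balanced class probability at $(x,k)$ is $u_{z_k}(x)$, where
\[
u_\pm:=\expit\{\theta+\log(1\pm\eta/2)\}.
\]

\head{Property (i)} Define a kernel as follows. On input $x$, output $\circ$ with probability $1-\kappa$. Otherwise, draw $k$ uniformly from $[K]$ and output $(x',k)$, where $x'$ is chosen according to $z_k$.
\begin{itemize}
\item If $z_k=1$, then $x'$ is either $x$ or a fresh draw from $\mu$, each with probability $1/2$.
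\item If $z_k=-1$, then $x'$ is a fresh draw from $(1-\eta/2)\,d\mu$.
\end{itemize}
This kernel sends $P$ to $P^z$ and $P'$ to $G$. Also, $D_\ell(G,P^z)\le2\kappa\int\phi(h/2)\,d\mu\le D_\ell(P',P)$.

\head{Separation} Fix $x$ with $h>0$, and let $\underline u<\overline u$ be the two values $u_\pm(x)$. Since $\log(1+h/2)\ge h/3$ and $\log(1-h/2)\le-h/3$,
\[
\underline u\le\expit(\theta-h/3),\qquad\overline u\ge\expit(\theta+h/3).
\]
Put $a=\expit(\theta-h/6)$ and $a'=\expit(\theta+h/6)$. Both $\log\expit$ and $\log(1-\expit)$ are $1$-Lipschitz. Hence the derivative $\expit\cdot(1-\expit)$ is at least $(1-a)\expit(\theta)/e$ on $[\theta-h/3,\theta+h/3]$. As $6e<17$, it follows that
\[
\min\{a-\underline u,\ \overline u-a'\}\ge\frac h{17}(1-a)\expit\theta .
\]
By~\eqref{eq:three} and the nonnegativity of regret, every $v\in[0,1]$ satisfies
\[
\reg(\underline u,v)\ge(a-\underline u)\{S(v)-S(a)\}_+,\qquad
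\reg(\overline u,v)\ge(\overline u-a')\{S(a')-S(v)\}_+ .
\]
Adding these inequalities and using~\eqref{eq:sandwich} gives
\begin{align}
\reg(u_+,v)+\reg(u_-,v)&\ge\frac{h\expit\theta}{17}(1-a)\{S(a')-S(a)\}\notag\\
&\ge\frac{h\expit\theta}{17}\{\lambda(\theta-h/6)-\lambda(\theta+h/6)\}.\label{eq:sep}
\end{align}
The final bound holds trivially when $h=0$.

The balanced covariate density at $(x,k)$ is at least $\frac12(\frac12+e^{-\theta})\ge1/(4\expit\theta)$. Thus $\cE_z(f)\ge\sum_kE_{k,z_k}(f)$, where
\[
E_{k,\pm}(f):=\frac\kappa{4K}\int\frac{\reg(u_\pm(x),f(x,k))}{\expit\theta(x)}\,d\mu(x)\ge0 .
\]
By~\eqref{eq:sep}, $E_{k,+}(f)+E_{k,-}(f)\ge\kappa I/(68K)$ for every $f$.

\head{Testing} Let $z$ and $z'$ differ only in coordinate $k$, with $z_k=1$. Then
\[
H^2(P^z,P^{z'})\le\Delta(P^z,P^{z'})=\frac\kappa{2K}\int h^2d\mu\le\frac{H^2(P,P')}{4K}\le\frac1{4n_1}.
\]
Since $H^2$ is subadditive over products and $\TV\le H$, the two laws of the minority sample are within total variation $1/2$. Everything else available to the estimator is independent of this sample and has a law that does not depend on $z$. Integrating against the minimum of the two laws yields
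\[
\EE_zE_{k,+}(\fhat)+\EE_{z'}E_{k,-}(\fhat)\ge\frac{\kappa I}{136K}.
\]
Averaging over these pairs and summing over $k$ gives $2^{-K}\sum_z\EE_z\cE_z(\fhat)\ge\kappa I/272$, as claimed.\qed

\subsection{Proof of the remaining results}\label{sec:proof-rest}

\head{Proof of Corollary~\ref{cor:smallest}} The function $\Phi(h)=\int_0^h\{m(s)+bs\}\,ds$ is convex and nondecreasing. It satisfies $\phi(h)/4\le\phi(h/2)\le\Phi(h)\le\phi(h)$. Replacing $\phi$ by $\Phi$ in~\eqref{eq:D} makes the integrand convex and homogeneous in $(p,p')$. This defines an $f$-divergence between $D_\ell/4$ and $D_\ell$. Rebalancing with $J=n_0-n_1$ attains a universal multiple of it. Indeed, apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:oracle}(c) with $\delta=1/M$, and use $\cE\le b$ on the exceptional event.

Conversely, let $\Cost$ be an attainable divergence. Run a procedure that attains it on the family of Theorem~\ref{thm:lower}. The family is finite and does not depend on $n_0$, so
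\[
c_\ell D_\ell(P',P)\le\limsup_{n_0\to\infty}\max_z\EE_z\cE_z(\fhat)\le\max_z\Cost(G,P^z)\le\Cost(P',P).
\]
The last step uses the kernels in part (i).\qed

\head{Proof of Corollary~\ref{cor:minimax}} For the upper bound, apply Theorem~\ref{thm:upper} and Proposition~\ref{prop:oracle}(c) twice. First use $n_1$ points from each class and $J=0$. Then use the whole sample and $J=n_0-n_1$. In both cases $\beta=0$, and $M=2n_1$ and $M=2n_0$ respectively. If $K\le n_y$, the inequality $\phi(kh)\le k^2\phi(h)$ gives $r_{2n_y}(\delta)\lesssim\log(6/\delta)\,\phi(\epsilon_y)$, and we integrate the tail. If $K>n_y$, we use $\cE\le b\le\phi(1)$.

For the lower bound, consider the two distributions on three points
\[
P,\,P'=\Big(\frac{w(1\pm h)}2,\ \frac{w(1\mp h)}2,\ 1-w\Big),\qquad0\le w\le\tfrac12 .
\]
They have $D_\ell=2w\phi(h)$ and $H^2\le h^2$. Take $h=\epsilon_1$ and $w=\frac12\min\{1,\tau/\phi(\epsilon_1)\}$. Theorem~\ref{thm:lower} then gives $\mathfrak M\ge c_\ell\min\{\phi(\epsilon_1),\tau\}$.

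Next, the reflected loss $\ell(1-y,1-u)$ is tame and has the same $\phi$. Apply Theorem~\ref{thm:lower} to it with $n_0$ samples, $h=\epsilon_0$ and $w=1/2$, and exchange the labels. The minority distribution is now the same in all the problems, and we use it as the generator. This gives $\mathfrak M\ge c_\ell\phi(\epsilon_0)$. Averaging the two lower bounds proves the claim.\qed

\head{Proof of the second assertion of Theorem~\ref{thm:local}} Take $P=P_1$ and $P'=\Syn$, with $\mu$ and $h$ as in Section~\ref{sec:proof-lower}. As in the proof of Corollary~\ref{cor:smallest}, every lower bound supplied by Lemma~\ref{lem:family} is a lower bound on $\Cost(\Syn,P_1)$. Inequalities~\eqref{eq:mT} and~\eqref{eq:central} did not use tameness, and they give $\Cost(\Syn,P_1)\ge c_\ell\,b\,\Delta(\Syn,P_1)$.

It remains to treat the integral in~\eqref{eq:C}, which is supported on $B=\{0<h\le1/96,\ 0<\fs<1\}$. For $x\in B$, divide $[\logit\fs-96h,\ \logit\fs+96h]$ into $576$ closed intervals of length $h/3$. Let $\theta(x)$ be the midpoint of the first one on which $\lambda$ drops the most. That drop is at least $m_1(\fs,96h)/576$. Set $\theta=0$ off $B$.

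On $B$ we have $|\theta-\logit\fs|\le1$ and $d\mu\le2\,dP_1$. Hence
\[
W\le1+2e\int_B\frac{1-\fs}{\fs}\,dP_1=1+2e\,P_0(B)\le1+2e .
\]
Lemma~\ref{lem:family} now gives $\Cost(\Syn,P_1)\gtrsim\int_Bh\,m_1(\fs,96h)\,d\mu$, and this integral is half of the one in~\eqref{eq:C}. Averaging the two bounds completes the proof.\qed

\end{document}
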